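# Mode selection in diffusion-based posterior sampling via saturated DDIM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Posterior-DDIM sampler of Jiao et al. (2026) has a consistency guarantee when each step refreshes a vanishing fraction of the diffusion noise. We ask how it distributes mass among separated modes once its stochasticity saturates, so that each step refreshes all of the noise. When every direction is saturated, we determine the limit law for priors on a generic union of manifolds of arbitrary dimensions. The mode weights are governed by the minimum spanning tree of the modes, through the posterior density and the mean curvature at the endpoints of its edges. For every finitely supported prior, the limit is exactly the Bayesian posterior. For continuous modes, the weights can be wrong by factors exponential in the dimension or in the number of modes. When only the unobserved directions are saturated, a three-point prior in the plane makes the sampler return, with probability close to one, a point of exponentially small posterior probability.

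**Keywords:** diffusion models; linear inverse problems; DDIM; multimodality; metastability

## 1 Introduction

A pre-trained diffusion model can serve as the prior of an inverse problem. Sampling from the resulting posterior is most useful when several distinct signals explain the data. The frequency with which a sampler proposes each explanation is then the quantity of interest.

### 1.1 Motivation: the top of the stochasticity range

Consider the linear model
$$Y=AX_0+\varepsilon,\qquad X_0\sim p_0,\qquad \varepsilon\sim\mathcal N(0,\sigma_y^2I).$$
Posterior-DDIM (Jiao et al., 2026) runs DDIM along the singular directions of $A$, with stochasticity $\eta_0$ in observed directions and $\eta_1$ in unobserved ones. A step of size $\delta$ in log signal-to-noise ratio refreshes the fraction $\zeta=\eta(1-e^{-2\delta})$ of the noise variance. The consistency theorems of that paper take $\eta_1=\delta^{-p}$ with $1/2<p<2/3$, so that $\zeta\to0$.

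The update is defined only for $\zeta\le1$. We call it *saturated* when $\zeta=1$. The inpainting and super-resolution results reported by Jiao et al. are those obtained with $\eta_1=16$ and $\eta_1=32$, which agree in every digit. This suggests that $\zeta$ is clipped at one in their experiments, although they do not say so and our theorems do not depend on it. We therefore ask:

> Given an exact denoiser and arbitrarily many steps, which modes does saturated Posterior-DDIM choose, and how often?

### 1.2 An overview of our contributions

The answer depends on which directions are saturated.

- **All directions.** Theorem 1 gives the limit law on a generic union of manifolds. Within each mode, the posterior density is squared. Between modes, no squaring occurs. Instead, the ratio of the limit law to the posterior is matched across each edge of the minimum spanning tree, up to an explicit curvature factor. For finite priors the sampler is therefore consistent (Corollary 1).
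- **Unobserved directions only.** Theorem 2 gives a three-point prior and a measurement that identifies the signal almost with certainty. The sampler nevertheless converges to a different point, for every fixed $\eta_0$.

The chain behind Theorem 1 is in general non-reversible, and we have no formula for its invariant law at positive noise. All modes tie at exponential order, so their weights depend on the constant prefactors of exponentially rare transitions. We compute these using a local limit theorem at the scale of a single step.

### 1.3 Related work

Denoising followed by complete re-noising is also DiffPIR with $\zeta=1$ (Zhu et al., 2023). Hyvärinen (2024) showed that a correctly calibrated Langevin step takes only half of the denoising step. Squaring within a mode is to be expected from that analysis, and it parallels the behavior of kernel random walks (Coifman and Lafon, 2006). Our concern is the allocation between modes, which these local arguments leave open.

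Li et al. (2025) expanded the smoothed density near a manifold and derived small-noise limits for continuous-time Langevin dynamics. We use the same type of expansion. López Amado et al. (2026) studied iteration of the denoiser without re-noising, which is mean shift. The inequality behind our Lemma 2 is the one that proves mean-shift ascent (Comaniciu and Meer, 2002). Failures of other posterior samplers are examined by Burns and Fridovich-Keil (2026), and wrong-component selection by deterministic plug-and-play methods by Liang et al. (2026). The hardness theorem of Gupta et al. (2024) concerns running time, whereas the failure in Theorem 2 persists with unlimited steps.

Large deviation theory determines invariant laws to exponential order (Freidlin and Wentzell, 2012; Azizian et al., 2024). Theorem 2 follows that approach. Prefactors for non-reversible diffusions crossing a smooth saddle were derived by Bouchet and Reygner (2016). Here a transition is a single jump across a discontinuity of the limiting drift. To our knowledge, the resulting mode weights have not been identified before.

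## 2 Preliminaries

**Denoisers.** We divide the diffusion state by its signal coefficient, so that it has the form $X_0+\sigma Z$. Let $\varphi$ be the $\mathcal N(0,\sigma^2I_d)$ density and put $p_\sigma=p_0*\varphi$. Write $\mathbb P_x$ and $\mathbb E_x$ for conditioning on $X_0+\sigma Z=x$, and define
$$\mu_\sigma(x)=\mathbb E_xX_0,\qquad \mathsf V(x)=\mathbb E_x\|X_0-\mu_\sigma(x)\|^2 .$$
Tweedie's identities give $\mu_\sigma(x)=x+\sigma^2\nabla\log p_\sigma(x)$ and $\mathsf V=\sigma^2\operatorname{div}\mu_\sigma$.

**DDIM.** On the grid $\sigma_i=\sigma_0e^{-i\delta}$, $0\le i\le M$, the update is
$$x_{i+1}=\mu_{\sigma_i}(x_i)+e^{-\delta}\sqrt{1-\zeta}\,\big(x_i-\mu_{\sigma_i}(x_i)\big)+\sigma_{i+1}\sqrt\zeta\,Z_{i+1},\tag{1}$$
where the $Z_i$ are independent standard Gaussian vectors.

**Posterior-DDIM.** Fix the observation $y$. For a nonzero singular value $\Sigma_{ss}$ of $A$, with left and right singular vectors $u_s,v_s$, put $\tau_s=\sigma_y/\Sigma_{ss}$ and $\bar y_s=u_s^\top y/\Sigma_{ss}$.

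While $\sigma_i>\tau_s$, the coordinate $v_s^\top x_i$ is set to $\bar y_s$ plus $(\sigma_i^2-\tau_s^2)^{1/2}$ times a standard Gaussian variable. Afterwards it follows (1) with $\eta=\eta_0$. Directions in $\ker A$ follow (1) with $\eta=\eta_1$ throughout. The version for general $A$ replaces $\mu_\sigma$ by a corrected predictor. For $\sigma<\min_s\tau_s$, this predictor is
$$m_\sigma=\mu_\sigma+\sigma^2\nabla\ell_\sigma,\qquad \ell_\sigma(x)=-\sum_s\frac{(v_s^\top x-\bar y_s)^2}{2(\tau_s^2-\sigma^2)}.$$

**Multimodal priors.** Let $\mathcal M$ be a disjoint union of *modes* $\mathcal M_1,\dots,\mathcal M_J\subset\mathbb R^d$. Each is a compact connected $C^\infty$ submanifold without boundary, of dimension $k_j\ge0$. Assume $p_0=f\,\mathrm{vol}$ with $f$ smooth and positive, where an isolated point has volume one. The posterior density is proportional to
$$q=fe^{\ell},\qquad \ell(x)=-\frac{\|y-Ax\|^2}{2\sigma_y^2}.$$
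Let $H(z)$ be the mean curvature vector, that is, the trace of the second fundamental form. It vanishes at isolated points. On a $k$-sphere of radius $R$, it points inward and has length $k/R$.

## 3 Main results

### 3.1 Motivation: diffusion within modes and jumps between them

This subsection is informal. Ignoring the measurement, a saturated step is
$$x'=x+\sigma^2\nabla\log p_\sigma(x)+\sigma Z.$$
Its drift is twice that of the Langevin step with the same noise. One might therefore expect the law $p_\sigma^2$. That law squares the weights of atoms, and as $\sigma\to0$ it abandons all modes except those of lowest dimension.

Now consider two atoms $a,b$ at distance $\rho$. The denoiser switches between them at a hyperplane displaced from their midpoint, toward $b$, by $\sigma^2\rho^{-1}\log(f(a)/f(b))$. This displacement multiplies the probability of jumping from $a$ to $b$ by $\sqrt{f(b)/f(a)}$, and that of the reverse jump by the reciprocal. The equilibrium odds are thus $f(b)/f(a)$, with no squaring.

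The limit law must reconcile these two mechanisms. The relevant jumps turn out to be the following.

**Definition 1.** For a nonempty proper subset $S\subset\{1,\dots,J\}$, put $\mathcal M_S=\bigcup_{j\in S}\mathcal M_j$. A *bridge* is a pair $(a,b)\in\mathcal M_S\times\mathcal M_{S^c}$ that attains $\operatorname{dist}(\mathcal M_S,\mathcal M_{S^c})$, for some $S$.

The modes are in *general position* if their pairwise distances are distinct and each is attained by a single pair of points. In that case the bridges are the $J-1$ edges of the minimum spanning tree of the modes.

### 3.2 Algorithms: two saturated forms of Posterior-DDIM

**The joint sampler.** Theorem 2 of Jiao et al. uses the corrected predictor and $\eta_0=\eta_1$. Saturating this common value gives
$$x_{i+1}=m_{\sigma_i}(x_i)+\sigma_{i+1}Z_{i+1}.\tag{2}$$
We start (2) at a fixed level $\sigma_0<\min_s\tau_s$, from any state satisfying
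$$\log(1+\mathbb E\|x_0\|)=O(1/\delta).\tag{3}$$

This allows the state left by the earlier steps of Posterior-DDIM, provided the grid keeps $|\sigma_i-\tau_s|\ge\delta^2$, so that the correction is finite. Indeed, the expected norm is bounded up to the first threshold. Each of the next $O(1/\delta)$ steps multiplies $1+\mathbb E\|x_i\|$ by at most $C(1+\sum_s|\tau_s^2-\sigma_i^2|^{-1})$, and the logarithms of these factors sum to $O(1/\delta)$.

**The split sampler.** When the nonzero singular values are equal, Jiao et al. omit the correction and keep $\eta_0$ fixed. Their theory takes $\eta_0=1$, and their experiments favor $\eta_0=0$. The split sampler is this algorithm with $\zeta=1$ on $\ker A$.

### 3.3 Theoretical guarantees: limiting mode weights

As in Jiao et al., we first refine the grid and then let the terminal noise vanish. Our priors are singular, so convergence is in the weak sense.

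**Theorem 1.** *Suppose there are finitely many bridges. Let $\nu_\star$ be a positive probability density on $\mathcal M$ such that*

1. *$\nu_\star$ is proportional to $q^2$ on each mode;*
2. *every bridge $(a,b)$ satisfies*
$$\frac{\nu_\star(a)}{q(a)}\,e^{\langle H(a),\,b-a\rangle/4}=\frac{\nu_\star(b)}{q(b)}\,e^{\langle H(b),\,a-b\rangle/4}.\tag{4}$$

*Then, for every bounded continuous $\phi$, the joint sampler satisfies*
$$\lim_{\sigma_M\to0}\ \lim_{\delta\to0}\ \mathbb E\,\phi(x_M)=\int_{\mathcal M}\phi\,\nu_\star\,d\mathrm{vol}.$$
*If the modes are in general position, exactly one such $\nu_\star$ exists.*

In particular, every mode keeps positive weight, whatever its dimension. The proof is given in Appendix A.

For a finite prior, $H=0$ and the first condition is vacuous. Hence $\nu_\star\propto q$ satisfies both conditions, with or without general position.

**Corollary 1.** *For every finitely supported prior, every $A$ and every $y$, the joint sampler converges to the Bayesian posterior.*

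**Remark 1.** The proof uses only continuity of $m_\sigma$, the bound $\|m_\sigma(x)-\mu_\sigma(x)\|\le C\sigma^2(1+\|x\|)$, and expansion (6) below. The proximal predictor $m=\mu_\sigma+\sigma^2\nabla\ell(m)$ has these properties. Both results therefore also hold for DiffPIR with $\zeta=\lambda=1$ on our grid.

The split sampler has no such guarantee.

**Theorem 2.** *Let $d=2$ and $A=(1\ \ 0)$. Let $p_0$ give arbitrary positive weights to*
$$a=(0,0),\qquad b=(1,21),\qquad g=(-3,20).$$
*Fix $\eta_0\ge0$. There is a constant $C$ such that, for all sufficiently small $\sigma_y$ and all $|y|\le1/20$, the split sampler satisfies*
$$\liminf_{\sigma_M\to0}\ \liminf_{\delta\to0}\ \mathbb P\big(\|x_M-b\|\le1/5\big)\ge1-C\sigma_y^2,$$
*whereas $\mathbb P(X_0\ne a\mid Y=y)\le Ce^{-0.45/\sigma_y^2}$.*

These observations are the typical ones when $X_0=a$, and $a$ may carry almost all of the prior mass. Some upper restriction on $\eta_1$ is therefore necessary for posterior consistency. The error is also not a temperature effect, since every positive power of this posterior favors $a$. The proof is given in Appendix C.

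## 4 Examples

In the following consequences of Theorem 1, the support lies in $\ker A$, so that the posterior equals the prior.

**Curvature alone distorts the weights.** Take a uniform $k$-sphere of radius $R$, and an atom outside it, in its affine span, at distance $\rho$. At the sphere's end of the bridge, $\langle H(a),b-a\rangle=-k\rho/R$. The sampler's odds for the sphere are therefore the posterior odds multiplied by $e^{k\rho/(4R)}$.

**Identical modes receive different weights.** Take $J$ coplanar unit circles with centers $3je_1$, and let $f(z)\propto e^{\langle z-3je_1,e_1\rangle}$ on the $j$-th circle. These modes are translates of one another, so every power of the posterior weights them equally. Each bridge joins the rightmost point of one circle to the leftmost point of the next. The curvature factors in (4) cancel, and the sampler's weights are proportional to $e^{2j}$.

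**The weights are unstable.** Take two modes with a single bridge $(a,b)$, where the mode containing $a$ has positive dimension. Multiply $f$ by a smooth factor that equals $\kappa$ at $a$, lies between $1$ and $\kappa$, and equals one outside a shrinking neighborhood of $a$. The change in the prior tends to zero in total variation. The sampler's odds for the other mode are multiplied by a factor tending to $\kappa$.

## 5 Discussion

Saturation changes how Posterior-DDIM allocates mass. The joint sampler compares neighboring modes only at their closest points, which is exact for atoms and generally inexact otherwise. The split sampler can select a mode that the measurement has effectively excluded.

Our results assume an exact denoiser and provide no rate. Jumps between modes have probability exponentially small in $\sigma^{-2}$, so the theorems do not quantify the error of a run with a hundred steps. We have not treated fixed $\zeta\in(0,1)$, or degenerate configurations in which the bridges are infinite in number or equations (4) are incompatible.

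## Appendix A. Proof of Theorem 1

Constants $c,C>0$ do not depend on $\sigma$, and $o(1)$ refers to $\sigma\to0$. We often omit the subscript $\sigma$. Put
$$D(x)=\operatorname{dist}(x,\mathcal M),\qquad R_0=1+\operatorname{diam}\mathcal M.$$
Fix $r_0>0$ below a third of the reach of $\mathcal M$. The nearest-point projection $\Pi$ is then smooth on $\mathcal U=\{D\le r_0\}$. On $\mathcal M$, define
$$w=\nabla_{\mathcal M}\log f+\tfrac12H+\nabla\ell .$$
The four lemmas below are proved in Appendix B.

**Step 1: pass to an invariant law.**

**Lemma 1.** *For small $\sigma$, the kernel $K(x,x')=\varphi(x'-m(x))$ has a unique invariant law $\pi$. If $\sigma_M=\sigma$ is fixed and $\delta\to0$, then $x_M$ converges in law to $\pi$. There is a fixed ball $\mathcal B\supset\mathcal U$ with $\pi(\mathcal B^c)\le e^{-R_0^2/\sigma^2}$.*

From now on, $X\sim\pi$ and $X'=m(X)+\sigma Z$.

**Step 2: bound the invariant law at exponential order.**

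**Lemma 2.** *On $\mathcal B$, the measure $\pi$ is at most $e^{o(\sigma^{-2})}p_\sigma$ plus a measure of mass $e^{-R_0^2/\sigma^2}$. Moreover, the thin tube $\mathcal T=\{D\le\sigma\log(1/\sigma)\}$ satisfies $\pi(\mathcal T^c)=O(\sigma^N)$ for every $N$.*

**Step 3: identify the law inside each mode, at scale $\sigma$.** Let $\lambda$ be the image under $\Pi$ of the restriction of $\pi$ to $\mathcal T$. Take any sequence $\sigma\to0$ along which $\lambda(\mathcal M_j)\to\alpha_j$ for every $j$. Define the probability density
$$\nu=\frac{\alpha_j\,q^2}{\int_{\mathcal M_j}q^2\,d\mathrm{vol}}\quad\text{on }\mathcal M_j .$$

**Lemma 3.** *We have $\lambda(B(z,\sigma))\le C\sigma^{k_j}$ for $z\in\mathcal M_j$. If $z_\sigma\to z$ in $\mathcal M_j$, then the image of $\sigma^{-k_j}\lambda$ under $z'\mapsto(z'-z_\sigma)/\sigma$ converges vaguely to $\nu(z)$ times Lebesgue measure on $T_z\mathcal M_j$. In particular, $\pi$ converges weakly to $\nu\,\mathrm{vol}$.*

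**Step 4: balance the flow across each cut.** For a bridge $(a,b)$, put
$$\omega(a,b)=\frac{\nu(a)}{f(a)}\,e^{\langle w(a),\,b-a\rangle/2}.$$

**Lemma 4.** *Let $(a_l,b_l)$ be the closest pairs between $\mathcal M_S$ and $\mathcal M_{S^c}$. There are numbers $\Phi_l>0$, depending on $\sigma$, such that*
$$\sum_l\big(\omega(a_l,b_l)-\omega(b_l,a_l)\big)\Phi_l=o\Big(\sum_l\Phi_l\Big).$$

**Step 5: apply a maximum principle.** For a bridge, $b-a$ is normal to $\mathcal M$ at both endpoints. Since $\ell$ is quadratic,
$$\ell(a)+\tfrac12\langle\nabla\ell(a),b-a\rangle=-\frac{\langle y-Aa,\,y-Ab\rangle}{2\sigma_y^2}.$$
Consequently,
$$\omega(a,b)=\frac{\nu(a)}{q(a)}\,e^{\langle H(a),\,b-a\rangle/4}\,\exp\Big(-\frac{\langle y-Aa,\,y-Ab\rangle}{2\sigma_y^2}\Big),$$
and the last factor is symmetric in $a$ and $b$.

The ratio $\nu/\nu_\star$ is constant on each mode. Let $S$ be the set of modes where it is largest. If $S$ were proper, (4) would give $\omega(a_l,b_l)>\omega(b_l,a_l)$ for each of the finitely many closest pairs across this cut. That contradicts Lemma 4. Hence the ratio is constant, and $\nu=\nu_\star$.

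Every sequence $\sigma\to0$ has a subsequence of the kind used in Step 3. Lemmas 1 and 3 therefore give the stated limit. Finally, in general position, (4) fixes one ratio of mode weights along each edge of a spanning tree. Together with normalization, this determines exactly one $\nu_\star$. ∎

## Appendix B. Proof of auxiliary lemmas and facts

### B.1 Preliminaries

Balls of a fixed radius centered on $\mathcal M$ have prior mass bounded below. It follows that, uniformly on bounded sets,
$$-2\sigma^2\log p_\sigma(x)=D(x)^2+o(1),\qquad \mathbb E_x\|x-X_0\|^2=D(x)^2+o(1).\tag{5}$$
The same holds for the prior restricted to any union of modes.

For $x=z+n\in\mathcal U$ with $z=\Pi x$, Laplace's method with parameters gives
$$(2\pi\sigma^2)^{(d-k_j)/2}e^{\|n\|^2/(2\sigma^2)}p_\sigma(x)=f(z)\det\big(I-\langle n,\mathrm{II}_z\rangle\big)^{-1/2}+O(\sigma^2)$$
in $C^1$ near $\mathcal M_j$. Here $\mathrm{II}$ is the second fundamental form. At $n=0$, the logarithm of the leading term has gradient $\nabla_{\mathcal M}\log f+H/2$. Tweedie's formula and $\nabla\ell_\sigma=\nabla\ell+O(\sigma^2)$ then yield
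$$m(x)=\Pi x+\sigma^2\big[w(\Pi x)+O(D(x)+\sigma^2)\big],\qquad x\in\mathcal U.\tag{6}$$

Finally, $\mu$ is bounded. Gaussian integration by parts gives, for every $v\in\mathbb R^d$,
$$\mathbb E\,\mathsf V(v+\sigma Z)=\sigma\,\mathbb E\langle Z,\mu(v+\sigma Z)\rangle\le C\sigma.\tag{7}$$

### B.2 Proof of Lemma 1

We have $\|m_\sigma(x)\|\le C+C\sigma^2\|x\|$ for $\sigma\le\sigma_0$. Below some level $\sigma_*$, the coefficient of $\|x\|$ is at most $1/2$. The kernels $K(x,\cdot)$ also have a common nonzero minorant as $x$ ranges over any ball. By Harris's theorem (Hairer and Mattingly, 2011), these drift and minorization conditions give a unique invariant law. They also give convergence in total variation, uniformly over bounded sets of starting points.

Under $\pi$, the norm is stochastically dominated by $C+\sigma\sum_{j\ge0}2^{-j}\|Z_j\|$. The sum is sub-Gaussian, which proves the tail bound for a sufficiently large ball.

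The $O(1/\delta)$ steps of (2) above $\sigma_*$ preserve (3). Each later step halves $\mathbb E\|x_i\|$, up to an additive constant. Thus, if $\sigma_M$ is small enough, $\mathbb E\|x_i\|\le C$ whenever $\sigma_i\le2\sigma_M$.

Fix $n$. Starting from $x_{M-n}$, run the chain with kernel $K$ using the same Gaussian variables as (2). By tightness and continuity, its endpoint differs from $x_M$ by a quantity tending to zero in probability as $\delta\to0$. Letting $n\to\infty$ finishes the proof. ∎

### B.3 Proof of Lemma 2

Put $\Xi(x)=\varphi(x-\mu(x))/p_\sigma(x)$. By (5),
$$2\sigma^2\log\Xi=\mathsf V+o(1)\quad\text{on }\mathcal B.\tag{8}$$
In particular, $\sup_{\mathcal B}\Xi\le e^{R_0^2/(2\sigma^2)}$. Jensen's inequality gives
$$\frac{p_\sigma(x')}{p_\sigma(x)}=\mathbb E_x\frac{\varphi(x'-X_0)}{\varphi(x-X_0)}\ge\frac{\varphi(x'-\mu(x))}{\varphi(x-\mu(x))}.$$
Using also $\Xi(x')\le\varphi(0)/p_\sigma(x')$, we obtain
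$$\varphi(x'-\mu(x))\le\Xi(x)\,p_\sigma(x'),\qquad \Xi(x')\le\Xi(x)\,e^{\|x'-\mu(x)\|^2/(2\sigma^2)}.\tag{9}$$

Fix $\epsilon\in(0,1)$ and condition on $X=x\in\mathcal B$. By (9),
$$\big(\Xi(X')/\Xi(x)\big)^{1-\epsilon}\le e^{(1-\epsilon)(\|Z\|+C\sigma)^2/2}.$$
The right side is bounded in $L^{1+\epsilon}$, uniformly in small $\sigma$. By (7), the event $\mathsf V(X')>\epsilon$ has probability at most $C\sigma/\epsilon$. Hölder's inequality therefore gives, for small $\sigma$,
$$\mathbb E\big[\Xi(X')^{1-\epsilon};\ \mathsf V(X')>\epsilon\ \big|\ X=x\big]\le\tfrac12\,\Xi(x)^{1-\epsilon}.$$

Let $W=\int_{\mathcal B}\Xi^{1-\epsilon}d\pi<\infty$. Stationarity, (8) and Lemma 1 imply
$$W\le\tfrac12W+e^{\epsilon/\sigma^2}+1.$$
The last two terms account for $\mathsf V(X')\le\epsilon$ and for $X\notin\mathcal B$, respectively. Hence
$$\int_{\mathcal B}\Xi\,d\pi\le4e^{\epsilon(1+R_0^2)/\sigma^2}.$$
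As $\epsilon$ is arbitrary, this integral is at most $e^{o(\sigma^{-2})}$.

On $\mathcal B^2$, inequality (9) gives $K(x,x')\le C\,\Xi(x)p_\sigma(x')$. Integrating against $\pi$ proves the first claim. It follows from (5) that $\pi(\mathcal U^c)\le e^{-c/\sigma^2}$. If $X\in\mathcal U$, then (6) gives $D(X')\le C\sigma^2+\sigma\|Z\|$, which proves the second claim. ∎

### B.4 Proof of Lemma 3

Fix $j$ and write $k=k_j$. The case $k=0$ is immediate, so assume $k\ge1$. The operator
$$\mathcal L=\tfrac12\Delta_{\mathcal M}+\langle\nabla_{\mathcal M}\log q,\nabla_{\mathcal M}\rangle$$
is symmetric for the probability density $\bar\nu\propto q^2$ on $\mathcal M_j$. Let $h_t(z)=h_t(z,z_0)$ be its heat kernel relative to $\bar\nu\,\mathrm{vol}$.

We use the following standard estimates on a compact connected manifold, all uniform in $z_0$ (Greiner, 1971; Grigor'yan, 2009). Write $\Gamma_t(z)=t^{-k/2}e^{-c\|z-z_0\|^2/t}$.

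- For $t\le1$ and $0\le r\le4$, we have $\|\nabla^rh_t\|\le Ct^{-r/2}\Gamma_t$.
- For $t\le1$ and $\|z-z_0\|\le\sqrt t$, we have $h_t(z)\ge ct^{-k/2}$.
- For $t\ge1$, we have $\|h_t-1\|_{C^4}\le Ce^{-ct}$.

**Control at scale $L\sigma$.** Fix $L\ge1$ and set
$$t_0=L^2\sigma^2,\qquad \Lambda=\sup_{z\in\mathcal M_j}t_0^{-k/2}\lambda\big(B(z,\sqrt{t_0})\big)<\infty .$$
Covering by balls of radius $\sqrt{t_0}$ gives $\int_{\mathcal M_j}\Gamma_t\,d\lambda\le C\Lambda$ for $t_0\le t\le1$.

Extend $h_t$ to $\tilde h_t=\chi\cdot(h_t\circ\Pi)$. Here $\chi$ is a fixed smooth cutoff that equals one near $\mathcal M_j$ and is supported in the corresponding component of $\mathcal U$. On $\mathcal M_j$, the Euclidean gradient and Laplacian of $\tilde h_t$ equal the intrinsic ones of $h_t$.

Let $x\in\mathcal T$ with $z=\Pi x\in\mathcal M_j$. Expand $\tilde h_t(X')$ around $z$ with a fourth-order remainder, using (6). Odd moments of $Z$ vanish, and the tangential part of $w$ is $\nabla_{\mathcal M}\log q$. For $t_0\le t\le1$ we obtain
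$$\left|\frac{K\tilde h_t(x)-\tilde h_t(x)}{\sigma^2}-\mathcal Lh_t(z)\right|\le C\left(\frac{\sigma^2}{t^2}+\frac{\sigma\log(1/\sigma)}{\sqrt t}\right)\Gamma_t(z).$$
Here we have decreased $c$ in $\Gamma_t$. Since $t\ge\sigma^2$, this absorbs the Gaussian displacement in the remainder. For $t\ge1$, the same calculation applied to $h_t-1$ has error $o(1)e^{-ct}$.

The numerator on the left integrates to zero under $\pi$. Points outside $\mathcal T$, or near other modes, contribute $O(\sigma^N)$ for every $N$, with an additional factor $e^{-ct}$ when $t\ge1$. Integrate in $t$ and use $\int_{t_0}^\infty\mathcal Lh_t\,dt=1-h_{t_0}$. This gives
$$\sup_{z_0}\left|\int_{\mathcal M_j}h_{t_0}\,d\lambda-\lambda(\mathcal M_j)\right|\le C\Lambda\big(L^{-2}+o(1)\big)+o(1),\tag{10}$$
with $C$ independent of $L$.

The heat kernel lower bound gives $c\Lambda\le\sup_{z_0}\int h_{t_0}d\lambda$. For every sufficiently large $L$, (10) therefore implies $\Lambda\le C$ once $\sigma$ is small. This proves the bound on balls.

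**Passage to scale $\sigma$.** By that bound, the rescaled measures have subsequential vague limits. Any limit $\lambda_\infty$ lives on $T_z\mathcal M_j$ and has uniformly bounded mass on unit balls.

By (6), the increment $(\Pi X'-\Pi X)/\sigma$ is asymptotically the tangential part of $Z$. Its norm is at most $2(\|Z\|+1)$ when $X,X'\in\mathcal T$. Stationarity thus passes to the limit and gives
$$\lambda_\infty=\lambda_\infty*\mathcal N(0,I_k).$$
Iterating this identity $n$ times shows that $\lambda_\infty$ has a density with gradient $O(n^{-1/2})$. The density is therefore a constant $\kappa$.

Take $z_0=z_\sigma$ in (10). For fixed $L$, the rescaled functions $\sigma^kh_{t_0}$ are equicontinuous and have uniform Gaussian tails. Since $\int h_{t_0}\bar\nu\,d\mathrm{vol}=1$, it follows that $\int h_{t_0}d\lambda\to\kappa/\bar\nu(z)$. Thus
$$|\kappa/\bar\nu(z)-\alpha_j|\le CL^{-2}.$$
Letting $L\to\infty$ gives $\kappa=\nu(z)$.

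The sequence $z_\sigma$ was arbitrary, so $\lambda(B(z,\sigma))/\mathrm{vol}(B(z,\sigma)\cap\mathcal M_j)\to\nu(z)$ uniformly in $z$. Fubini's theorem and Lemma 2 give the weak convergence of $\pi$. ∎

### B.5 Proof of Lemma 4

Split $p_\sigma=p_S+p_{S^c}$ according to the mode of $X_0$, and split $\mathcal U=\mathcal U_S\cup\mathcal U_{S^c}$ likewise. Write $D_S$ and $D_{S^c}$ for the distances to the two unions of modes. For small $\epsilon\in(0,1/4)$, define
$$\xi=p_S/p_\sigma,\qquad \Omega=\{\xi>1/2\},\qquad \mathcal Y=\{|\xi-1/2|\le\epsilon\}.$$
For small $\sigma$, we have $\mathcal U_S\subset\Omega$ and $\mathcal U_{S^c}\subset\Omega^c$.

Let $\rho=\|a_l-b_l\|$ and $x_l^\circ=(a_l+b_l)/2$. For $z\in\mathcal M_S$,
$$\|x_l^\circ-z\|^2=\tfrac12\|a_l-z\|^2+\tfrac12\|b_l-z\|^2-\tfrac14\rho^2\ge\tfrac14\rho^2+\tfrac12\|a_l-z\|^2.\tag{11}$$
The symmetric bound holds on $\mathcal M_{S^c}$. In particular, the midpoints are distinct. Fix small disjoint balls $B_l$ centered at them and set
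$$\Phi_l=\tfrac12\int_{B_l}\min(p_S,p_{S^c}),\qquad \Phi=\sum_l\Phi_l .$$

We have $\frac12(D_S^2+D_{S^c}^2)\ge\rho^2/4$, with equality only at the midpoints. By (5),
$$\Phi_l=e^{-(\rho^2/8+o(1))/\sigma^2},$$
and any fixed neighborhood of $x_l^\circ$ carries all but a vanishing fraction of its defining integral.

**Location of the crossings.** Call $(x,x')$ *critical* if
$$\big(\xi(x)-\tfrac12\big)\big(\xi(x')-\tfrac12\big)\le0\qquad\text{or}\qquad x'\in\mathcal Y.$$
By Lemmas 1 and 2, apart from mass $o(\Phi)$, the pair $(X,X')$ lies in $\mathcal B^2$ and has density at most $e^{-(\mathsf C-o(1))/(2\sigma^2)}$, where
$$\begin{aligned}\mathsf C(x,x')&=D(x)^2+\|x'-\mu(x)\|^2\\&=\|x-\mu(x)\|^2+\mathbb E_x\|x'-X_0\|^2+o(1).\end{aligned}$$
By (5), $D_S^2-D_{S^c}^2=-2\sigma^2\log\frac{\xi}{1-\xi}+o(1)$. Every critical pair in $\mathcal B^2$ therefore satisfies
$$\begin{aligned}\mathbb E_x\|x'-X_0\|^2&\ge\xi(x)D_S(x')^2+(1-\xi(x))D_{S^c}(x')^2\\&\ge\tfrac12\big(D_S(x')^2+D_{S^c}(x')^2\big)-o(1).\end{aligned}$$

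Suppose a sequence of such pairs has $\limsup\mathsf C\le\rho^2/4$ as $\sigma\to0$. Along a subsequence, $x'\to x_l^\circ$ for some $l$, and $x-\mu(x)\to0$. By (11), a further subsequence has
$$\mathbb P_x\Rightarrow s\,\delta_{a_l}+(1-s)\,\delta_{b_l},\qquad x\to sa_l+(1-s)b_l$$
for some $s\in[0,1]$. By (5), the limit of $\mathbb P_x$ is supported on points nearest to the limit of $x$. This forces $s\in\{0,\frac12,1\}$.

Consequently, for any fixed neighborhoods $Q_l$ of the midpoints, the following holds outside an event of probability $o(\Phi)$:
$$(X,X')\text{ is critical}\quad\Longrightarrow\quad X'\in\bigcup_lQ_l\ \text{ and }\ X\in\mathcal U\cup\mathcal Y.\tag{12}$$

**Density of a jump from a mode.** By (11), $a_l$ is the unique minimizer of $\|x_l^\circ-\cdot\|^2$ on $\mathcal M_S$, and it is nondegenerate. If $B_l$ is small enough, each $x'\in B_l$ therefore has a unique nearest point $z'\in\mathcal M_S$. This point depends smoothly on $x'$, and
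$$\|x'-z\|^2\ge\|x'-z'\|^2+c\|z-z'\|^2\qquad(z\in\mathcal M_S).$$
Thus $z\mapsto\varphi(x'-z)$ has Gaussian decay at scale $\sigma$ around $z'$. Also $p_S(x')\asymp\sigma^k\varphi(x'-z')$, where $k$ is the dimension of the mode containing $a_l$.

For $x\in\mathcal T\cap\mathcal U_S$ and $z=\Pi x$, expansion (6) gives
$$K(x,x')=(1+o(1))\,\varphi(x'-z)\,e^{\langle w(z),\,x'-z\rangle}.$$
On the rest of $\mathcal U_S$, we have $K(x,x')\le C\varphi(x'-z')$, and this set has mass $O(\sigma^N)$. Lemma 3 now yields, uniformly on $B_l$,
$$\int_{\mathcal U_S}K(x,x')\,\pi(dx)=\left(\frac{\nu(z')}{f(z')}e^{\langle w(z'),\,x'-z'\rangle}+o(1)\right)p_S(x').\tag{13}$$
At $x'=x_l^\circ$, the leading coefficient is $\omega(a_l,b_l)$. The symmetric statement holds for $S^c$.

**Symmetry of the two sides.** Put $e=(b_l-a_l)/\rho$. Choose $Q_l\subset B_l$ to be a cylinder centered at $x_l^\circ$, with axis $e$ and half-length $\epsilon$. Take its radius at most $\epsilon$, and small enough that $D_S^2-D_{S^c}^2$ has opposite strict signs on its two ends. For small $\sigma$, Tweedie's formula gives on $Q_l$
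$$\sigma^2\partial_e\log p_S=-\rho/2+O(\epsilon),\qquad \sigma^2\partial_e\log p_{S^c}=\rho/2+O(\epsilon).$$

Each segment of $Q_l$ parallel to $e$ contains exactly one point $x_*$ with $p_S=p_{S^c}$, and this point stays away from the ends. Along the segment, the integral of $p_S$ over $\Omega^c$ and that of $p_{S^c}$ over $\Omega$ both equal
$$(1+O(\epsilon))\,\frac{2\sigma^2}{\rho}\,p_S(x_*).$$
The segment meets $\mathcal Y$ in an interval of length $O(\epsilon\sigma^2)$, on which $p_\sigma\le Cp_S(x_*)$. Integrating over the segments gives
$$\int_{Q_l\setminus\Omega}p_S=(1+O(\epsilon))\Phi_l,\qquad \int_{Q_l\cap\Omega}p_{S^c}=(1+O(\epsilon))\Phi_l,\qquad \int_{Q_l\cap\mathcal Y}p_\sigma\le C\epsilon\Phi_l.\tag{14}$$

**Conclusion.** On $\mathcal Y$, we have $\mathsf V\ge\xi(1-\xi)\rho^2\ge3\rho^2/16$. By (7), a step from any point lands in $\mathcal Y$ with probability at most $C\sigma$. Hence (12)–(14) imply
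$$\pi(\mathcal Y)\le C\epsilon\Phi+C\sigma\,\pi(\mathcal Y)+o(\Phi),$$
so $\pi(\mathcal Y)\le C\epsilon\Phi$ for small $\sigma$. Applying (12)–(14) again, we find
$$\begin{aligned}\mathbb P(X\in\Omega,\ X'\notin\Omega)&=\sum_l\omega(a_l,b_l)\Phi_l+O(\epsilon)\Phi,\\ \mathbb P(X\notin\Omega,\ X'\in\Omega)&=\sum_l\omega(b_l,a_l)\Phi_l+O(\epsilon)\Phi.\end{aligned}$$
The left sides are equal by stationarity. The implied constants do not depend on $\epsilon$, which is arbitrary. ∎

## Appendix C. Proof of Theorem 2

The posterior bound follows from Bayes' rule. Write the state as $x=(u,v)$, with $u$ observed, and let $I=[-0.1,1.1]$. Constants may depend on the prior weights and on $\eta_0$.

**Step 1: freeze the observed coordinate.** Fix $u\in I$. As $v$ increases, the atom nearest to $(u,v)$ changes from $a$ to $g$ at $\beta_1$, and from $g$ to $b$ at $\beta_2$, where
$$\beta_1=\frac{409+6u}{40}\in[10.21,10.39],\qquad \beta_2=16.5-4u\in[12.1,16.9].$$
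The second coordinate of $g$ exceeds $\beta_2$. A visit to the cell of $g$ is therefore forwarded to the cell of $b$. Direct calculation gives
$$\begin{aligned}(21-\beta_1)^2-\beta_1^2&=21(21-2\beta_1)>4,\\ (21-\beta_2)^2+(20-\beta_1)^2-\beta_1^2&=11.25+30u+16u^2>4.\end{aligned}\tag{15}$$

Consider the chain $v'=G(v)+\sigma Z$, where $G(v)\in[0,21]$ is the second coordinate of $\mu_\sigma(u,v)$. Doeblin's condition gives a unique invariant law $\pi_{\sigma,u}$. Convergence to it is uniform in the starting point, in $u$, and in $\sigma$ in any compact subset of $(0,\infty)$.

Fix a small $\epsilon>0$ and partition the line into
$$I_1=(-\infty,\beta_1+\epsilon),\qquad I_2=[\beta_1+\epsilon,\beta_2+\epsilon),\qquad I_3=[\beta_2+\epsilon,\infty).$$
For small $\sigma$, uniformly in $u\in I$, we have $G\ge20-\epsilon$ on $I_2$ and $\|\mu_\sigma-b\|\le Ce^{-c/\sigma^2}$ on $I_3$.

Write $E(t)=e^{-t^2/(2\sigma^2)}$. Balancing the stationary flow into and out of $I_3$, and then of $I_1$, gives
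$$\begin{aligned}\tfrac12\,\pi_{\sigma,u}(I_2)&\le E(21-\beta_2-2\epsilon),\\ \pi_{\sigma,u}(I_1)\,E(\beta_1+2\epsilon)&\le E(21-\beta_1-2\epsilon)+\pi_{\sigma,u}(I_2)\,E(20-\beta_1-2\epsilon).\end{aligned}$$
By (15), both $I_1$ and $I_2$ have exponentially small mass if $\epsilon$ is small enough. Therefore
$$\sup_{u\in I}\int\|\mu_\sigma(u,v)-b\|\,\pi_{\sigma,u}(dv)\le Ce^{-c/\sigma^2}.\tag{16}$$

**Step 2: release the observed coordinate.** Number the steps from the last level above $\sigma_y$. As $\delta\to0$, we have $\sigma_0\to\sigma_y$ and $u_0\to y$ in probability. By (1),
$$u_{i+1}-1=(1-\theta)(u_i-1)+\theta r_i+n_{i+1},\tag{17}$$
where $r_i$ is the first coordinate of $\mu_{\sigma_i}(x_i)-b$, and
$$\theta=1-e^{-\delta}\sqrt{1-\eta_0(1-e^{-2\delta})}=(1+\eta_0)\delta+O(\delta^2).$$
The $n_i$ are independent centered Gaussian variables with total variance at most $\eta_0\sigma_y^2$.

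Let $T$ be the first index with $u_i\notin I$. Fix $\sigma_M$ and an integer $n$. On the event $u_{i-n}\in I$, the quantities $u$ and $\sigma$ change by $o(1)$ in probability during the next $n$ steps, as $\delta\to0$. Couple those steps with the frozen chain of Step 1. Uniformly for $n\le i<M$, (16) gives
$$\mathbb E\big[\|\mu_{\sigma_i}(x_i)-b\|;\ T>i\big]\le Ce^{-c/\sigma_i^2}+\epsilon_n+o(1),\tag{18}$$
where $\epsilon_n\to0$ as $n\to\infty$. Sum over $i$, let $\delta\to0$, and then let $n\to\infty$. This yields
$$\limsup_{\delta\to0}\ \mathbb E\sum_{i<T\wedge M}\theta|r_i|\le C\int_0^{\sigma_y}e^{-c/s^2}\,\frac{ds}{s}\le C\sigma_y^2 .$$

Solve the linear recursion (17). By summation by parts, its noise term is at most $2\max_i|n_1+\dots+n_i|$ in absolute value. Markov's and Kolmogorov's inequalities show that, with probability at least $1-C\sigma_y^2-o(1)$,
$$\big|u_i-1+(1-\theta)^i(1-y)\big|<1/20\qquad\text{for all }i\le T\wedge M .$$

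The path $1-(1-\theta)^i(1-y)$ stays in $[-1/20,1]$, so $T>M$ on this event. Since $(1-\theta)^M\le\sigma_M/\sigma_0$, we also have $|u_M-1|\le1/10$ when $\sigma_M$ is small. Finally, apply (18) at $i=M-1$. It shows that the probability of $T>M$ and $|v_M-21|>1/10$ vanishes in the iterated limit. This proves the theorem. ∎
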